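\documentclass[sigconf, screen, nonacm]{acmart}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{Unifying On- and Off-Policy Variance Reduction for Arbitrary Logging Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An A/B-test removes variance through the way it randomises, whereas an off-policy estimator removes it by subtracting a control variate.
Jeunen recently showed that the two coincide for two treatments, a constant assignment probability and an optimal scalar baseline.
We extend this equivalence to every logging policy on a finite action set and every $d$-dimensional class of control variates, action-aware reward models included.

We prove that the actions of $N$ units can be drawn jointly, without changing any propensity or observing any reward, so that the unadjusted estimator has at most the variance of the best Doubly Robust estimator in the class plus $dB^2/(4N^2)$.
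Here $B$ bounds the range of a unit's expected weighted reward.
The constant is optimal, and there is no condition on leverage or on the number of actions.
A version with fixed arm sizes, also sharp, contains the known equivalence as a case with zero remainder.
A second design has explicit pairwise probabilities, which give an exact variance identity and a general form of Bessel's correction.
It rests on an extension of a theorem of Ball and Prodromou to distributions on the cube with non-zero mean.
\end{abstract}

\maketitle

\section{Introduction \& Motivation}
Web platforms compare policies in two ways: by running an A/B-test, or by Off-Policy Evaluation (OPE) on logged data.
In both, the traffic needed to reach a decision is governed by variance.
Online practice starts from the Difference-in-Means (DiM) estimator and its regression-adjusted version (RADiM), of which CUPED~\cite{Deng2013} is an instance.
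Offline practice starts from Inverse Propensity Scoring (IPS), and adds a baseline~\cite{Gupta2024,DeltaOPE} or a reward model, the latter giving Doubly Robust (DR) estimation~\cite{Dudik2014,Farajtabar2018}.

Jeunen~\cite{Jeunen2026} connected these toolkits.
With fixed arm sizes, DiM has the variance that IPS attains on independent logs with the optimal baseline $\beta^\star$.
RADiM corresponds in the same way to DR with a given action-agnostic model, optimally centred.
Fixing the arm sizes is therefore worth as much as knowing $\beta^\star$.
That result concerns two actions, one constant propensity and one optimised coefficient.
A typical OPE problem has many actions, personalised propensities and a reward model with many coefficients.
Does it still have an online counterpart?

We show that it does, and determine the worst-case error of the correspondence.
Call the estimator with the best coefficients in a given linear class the \emph{oracle}.
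\begin{enumerate}
\item \textbf{Unadjusted IPS matches oracle DR}.
For every logging policy and any $d$ control variates, some joint randomisation with the same propensities attains the oracle variance up to $dB^2/(4N^2)$, for all reward distributions at once (Theorem~\ref{thm:main}a).
The constant $1/4$ is optimal.
\item \textbf{DiM matches oracle DR}.
The same holds with fixed arm sizes and a second sharp remainder (Theorem~\ref{thm:main}b).
This remainder vanishes in the setting of~\cite{Jeunen2026}.
\item \textbf{An exact identity}.
Another randomisation has pairwise action probabilities in closed form (Theorem~\ref{thm:exact}).
Its variance is the oracle's plus two explicit terms, and it has an explicit unbiased variance estimator.
\end{enumerate}

Later work on this equivalence exploits policy overlap and optimises the traffic split~\cite{Jeunen2026b}, or optimises the whole logging policy together with a fitted control variate~\cite{GuptaMaji2026}.
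Those methods choose the propensities.
We choose the dependence between units, so our results apply to whichever propensities they select.

That balanced randomisation imitates regression adjustment is an old idea.
It underlies the variance approximations of H\'ajek~\cite{Hajek1964} and of Deville and Till\'e~\cite{DevilleTille2005}, and it has been established asymptotically for the cube method~\cite{DevilleTille2004,Davezies2024} and the Gram--Schmidt Walk~\cite{Chatterjee2023}.
The closest finite-sample result we know is the two-treatment bound of Harshaw et al.~\cite{Harshaw2024} for the latter design.
See~\cite{RaoZhang2024} for unequal probabilities, and~\cite{Cytrynbaum2026} for nonparametric designs built on the same walk.
In a regular problem, that bound exceeds the oracle variance by a term of order $\sqrt d\,N^{-3/2}$ (Section~\ref{sec:exact}).
We obtain $dN^{-2}$, for any propensities and any number of actions.
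For two equally likely actions and free arm sizes, this rate can be deduced from a theorem of Ball and Prodromou~\cite{BallProdromou2009} on central sections of the cube, and we claim no novelty for that case.
General logging policies lack this central symmetry, and our two lemmas are what replaces it.

\section{Methodology, Background \& Notation}
There are $N\ge2$ units with i.i.d.\ contexts $\bx=(x_1,\dots,x_N)$, and a set of $K$ actions.
Unit $i$ receives an action $a_i$ and yields a reward $y_i$.
Given all contexts and actions, rewards are independent, with laws $\mathsf P(Y|x_i,a_i)$.
For target policies $\pi,\pi'$, let $\Delta(a|x)=\pi(a|x)-\pi'(a|x)$.
The estimand is
\[
V_\Delta=\E[\tau(X)],\qquad \tau(x)=\sum_a\Delta(a|x)\,\E[Y|x,a].
\]
The logging policy $\pi_0$ is positive wherever $\Delta\neq0$, and $w=\Delta/\pi_0$ is the importance weight.
For a fixed function $f$, we study $\hat V=N^{-1}\sum_i z_i$, where
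\[
z_i=w(x_i,a_i)\big(y_i-f(x_i,a_i)\big)+\sum_a\Delta(a|x_i)f(x_i,a).
\]
The default $f=0$ gives plain $\Delta$-IPS~\cite{DeltaOPE}.
We assume that $z_i$ and the control variates below have finite second moments.

Given $\bx$, write $p_{ia}=\pi_0(a|x_i)$.
Vectors are indexed by the pairs $(i,a)$ with $p_{ia}>0$, and sums and maxima range over these pairs.
The standard basis vectors are $e_{ia}$, and
\[
g_{ia}=\E[z_i\mid x_i,\,a_i=a].
\]
For symmetric matrices, $\preceq$ is the positive semidefinite (PSD) order and $\langle M,M'\rangle=\tr(MM')$.

\subsection{Online Controlled Experiments}
A \emph{design} is a joint law of $(a_1,\dots,a_N)$ given $\bx$, under which $a_i$ has law $\pi_0(\cdot|x_i)$.
As in blocked experiments, the contexts are available before assignment.
We encode the actions as $\xi_{ia}=\mathbb I(a_i=a)$, so that $\E[\xi|\bx]=p$, and write $C$ for the covariance matrix of $\xi$ given $\bx$.

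In a classical A/B-test the two actions are the treatments themselves.
The first has a constant propensity $\bar p$, and exactly $N\bar p$ units receive it.
Then $\hat V$ is DiM when $f=0$, and RADiM when $f=f(x)$.

\subsection{Offline Experimentation and OPE}
Offline logs correspond to the design with independent actions.
For any array $q$ of propensities, independent sampling has the block-diagonal covariance $\Sigma(q)$ with blocks $\diag(q_i)-q_iq_i^\top$.

\paragraph{Additive control variates}
Let $\phi(x,a)\in\mathbb R^d$ satisfy $\sum_a\pi_0(a|x)\phi(x,a)=0$, and let $\Phi$ have rows $\phi_{ia}=\phi(x_i,a)$.
Define
\[
\hat V_\theta=\hat V-\frac1N\sum_i\theta^\top\phi(x_i,a_i).
\]
With $f=0$ and $\phi=w$, this is $\Delta\beta$-IPS with $\beta=\theta$.
For features $\chi(x,a)$, the choice $\phi=w\chi-\sum_b\Delta(b|x)\chi(x,b)$ gives $\Delta$-DR with the action-aware model $f+\theta^\top\chi$.

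Under every design, $\E[\hat V_\theta|\bx]=N^{-1}\sum_i\tau(x_i)$, so all these estimators are unbiased.
Conditioning on the actions gives
\begin{multline}\label{eq:var}
N^2\Var(\hat V_\theta|\bx)=(g-\Phi\theta)^\top C(g-\Phi\theta)\\
+\sum_{i,a}p_{ia}w(x_i,a)^2\Var(Y|x_i,a).
\end{multline}
The last sum depends on neither the design nor $\theta$.

\paragraph{The oracle}
Let $v^\star=\min_\theta\Var_{\rm off}(\hat V_\theta|\bx)$, where ``off'' denotes independent actions.
Define the PSD matrix $Q(q)$ by
\begin{equation}\label{eq:Q}
g^\top Q(q)g=\min_\theta\,(g-\Phi\theta)^\top\Sigma(q)(g-\Phi\theta).
\end{equation}
Explicitly, $Q(q)=\Sigma(q)^{1/2}(I-P)\Sigma(q)^{1/2}$, where $P$ is the orthogonal projection onto the column space of $\Sigma(q)^{1/2}\Phi$.
We abbreviate $\Sigma=\Sigma(p)$ and $Q=Q(p)$.
By~\eqref{eq:var}, an online design with covariance $C$ satisfies
\begin{equation}\label{eq:gap}
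\Var_{\rm on}(\hat V|\bx)-v^\star=g^\top(C-Q)g/N^2 .
\end{equation}

We need two properties of $Q(q)$.
First, \eqref{eq:Q} is concave in $q$, being a minimum of sums of variances.
Second, a function $u$ of the action has variance at most $(\max u-\min u)^2/4\le|u|^2/2$.
Hence $\Sigma(q)\preceq I/2$, and
\begin{equation}\label{eq:trace}
\tr\Sigma(q)-\tr Q(q)=\tr(P\Sigma(q))\le d/2 .
\end{equation}

\section{Unifying Modes of Experimentation for General Policies}
\subsection{Matching the Oracle by Randomisation}
We measure the size of the expected weighted rewards by their range within a unit, before and after removing effects common to all units:
\begin{align*}
B&=\max_{i,a,b}|g_{ia}-g_{ib}|,\\
\tilde B&=\inf_{c\in\mathbb R^K}\max_{i,a,b}|(g_{ia}-c_a)-(g_{ib}-c_b)|.
\end{align*}

\begin{theorem}\label{thm:main}
Fix any contexts, logging policy and $d$ control variates.

\emph{(a)} There is a design, depending only on $p$ and $\Phi$, such that for all reward distributions, target policies and $f$,
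\[
\Var_{\rm on}(\hat V|\bx)\le v^\star+\frac{dB^2}{4N^2}.
\]

\emph{(b)} Suppose that, for each action $b$, the number $N_b=\sum_ip_{ib}$ is an integer and $\mathbb I(a=b)-\pi_0(b|x)$ is a linear combination of the components of $\phi$.
There is a design, depending only on $p$ and $\Phi$, that always gives each action $b$ to exactly $N_b$ units, and such that for all reward distributions, target policies and $f$,
\[
\Var_{\rm on}(\hat V|\bx)\le v^\star+\frac{Kd\tilde B^2}{4N^2}.
\]

The constant $1/4$ cannot be lowered in (a) for any $K\ge2$ and $1\le d\le N$, nor in (b) for any $K\ge2$.
\end{theorem}

The conditional mean of $\hat V_\theta$ is free of the design and of $\theta$.
Averaging (a) over contexts\footnote{In both of our theorems, the valid designs form a non-empty compact convex subset of a fixed simplex, cut out by countably many linear inequalities with coefficients measurable in $\bx$. Its element of least Euclidean norm is a measurable choice.} therefore gives
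\[
\Var_{\rm on}(\hat V)\le\min_\theta\Var_{\rm off}(\hat V_\theta)+\frac{d\,\E[B^2]}{4N^2},
\]
and (b) averages in the same way.

\paragraph{Recovering the two-arm equivalences}
In a classical A/B-test, $w$ is a multiple of the centred treatment indicator, so (b) applies with $\phi=w$.
Treat the context as trivial, absorbing it into the reward noise.
Then $\tilde B=0$.
In fact $g^\top Cg=g^\top Qg=0$, so (b) holds with equality: DiM has the variance of $\Delta\beta^\star$-IPS.
Using $y-f(x)$ as the reward gives the corresponding identity for RADiM and DR.
These are the two equivalences of~\cite{Jeunen2026}.

Now keep the contexts, and take $\phi=w\,\chi(x)$, where $\chi(x)\in\mathbb R^d$ includes a constant.
DR with a separate linear model $\theta_1^\top\chi$, $\theta_2^\top\chi$ in each arm is $\hat V_\theta$ with $\theta=(1-\bar p)\theta_1+\bar p\theta_2$.
Part (b) says that plain DiM can match the best of these estimators, up to $d\tilde B^2/(2N^2)$.

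\paragraph{Rounding propensities to actions}
We prove both parts together.
Let $\mathcal Q$ be the set of arrays $q\ge0$ with $\sum_aq_{ia}=1$ for all $i$.
In case (b), we also require $\sum_iq_{ia}=N_a$ for all $a$.
For $q\in\mathcal Q$, let $T_q$ be the space of vectors that vanish outside the support of $q$ and satisfy the homogeneous versions of these equations.

The range of $Q(q)$ lies in $T_q$.
In case (a), $T_q$ is the range of $\Sigma(q)$.
In case (b), we use in addition that $Q(q)$ annihilates the columns of $\Phi$ and all vectors constant within units, hence every action indicator.

Let $\mathcal E_q\subset T_q$ be the set of \emph{elementary moves} that vanish outside the support of $q$.
In case (a), these are the vectors $e_{ia}-e_{ib}$ with $a\ne b$.
In case (b), they are the cycles
\[
\delta=\sum_{j=1}^k\big(e_{i_jb_j}-e_{i_jb_{j+1}}\big),\qquad b_{k+1}=b_1,
\]
through $k$ distinct units and $k$ distinct actions, with $2\le k\le K$.
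If $q$ is not a 0/1 array, then $\mathcal E_q$ is non-empty.
This is clear in case (a).
In case (b), all row and column sums are integers, so the bipartite graph of fractional entries has no vertex of degree one and contains a cycle.

The next lemma moves to the boundary of $\mathcal Q$ by mean-zero steps, as in the cube method~\cite{DevilleTille2004} and dependent rounding~\cite{Gandhi2006}.
It takes each step along a bottom eigenvector, and pays for the eigenvalue with~\eqref{eq:trace}.
Comparing a quadratic form at the vertices with a trace is in the spirit of~\cite{BallProdromou2009}.

\begin{lemma}\label{lem:round}
Let $q\in\mathcal Q$ and $D\ge0$.
Let $M$ be symmetric and PSD on $T_q$, with $\delta^\top M\delta\le D|\delta|^2$ for all $\delta\in\mathcal E_q$.
There is a random 0/1 array $\xi\in\mathcal Q$ with mean $q$ such that
\[
\E\big[(\xi-q)^\top M(\xi-q)\big]\le\langle M,Q(q)\rangle+dD/2 .
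\]
\end{lemma}
\begin{proof}
We use induction on the size of the support of $q$.
If $q$ is a 0/1 array, take $\xi=q$.
Otherwise, let the unit vector $u\in T_q$ minimise $u^\top Mu$, with value $\lambda$.
Since $\mathcal E_q$ is non-empty, $0\le\lambda\le D$.
The matrix $M'=M-\lambda I$ is PSD on $T_q$ and $u^\top M'u=0$, so $u^\top M'v=0$ for all $v\in T_q$.

The line $q+\mathbb Ru$ meets $\mathcal Q$ in a segment with $q$ in its interior.
Both endpoints have smaller support than $q$.
Let $q'$ be a random endpoint with mean $q$.
As $T_{q'}\subset T_q$ and $\mathcal E_{q'}\subset\mathcal E_q$, the induction hypothesis applies to $(q',M',D-\lambda)$.
Given $q'$, draw $\xi$ from it.

Then $\xi$ has mean $q$.
It vanishes wherever $q'$ does, so $\xi-q'\in T_q$, whilst $q'-q$ is a multiple of $u$.
Therefore
\begin{align*}
\E\big[(\xi-q)^\top M'(\xi-q)\big]&=\E\big[(\xi-q')^\top M'(\xi-q')\big]\\
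&\le\langle M',\E\,Q(q')\rangle+d(D-\lambda)/2\\
&\le\langle M',Q(q)\rangle+d(D-\lambda)/2 .
\end{align*}
The last step holds because $Q(q)-\E\,Q(q')$ is PSD by concavity, and has range in $T_q$.
Since $\xi$ has 0/1 entries, \eqref{eq:trace} gives
\[
\lambda\,\E|\xi-q|^2=\lambda\tr\Sigma(q)\le\lambda\tr Q(q)+\lambda d/2 .
\]
Adding the two displays proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal M$ be the convex set of PSD matrices $M$ with range in $T_p$ and $\delta^\top M\delta\le|\delta|^2$ for all $\delta\in\mathcal E_p$.
The covariances $C$ of designs supported on $\mathcal Q$ form a compact convex set.
By Lemma~\ref{lem:round}, each $M\in\mathcal M$ admits such a $C$ with $\langle M,C-Q\rangle\le d/2$.
The minimax theorem for a bi-affine function on two convex sets, one of them compact~\cite{Sion1958}, gives a single $C$ that works for all $M\in\mathcal M$.

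Let $\bar g$ be the orthogonal projection of $g$ onto $T_p$.
Both $C$ and $Q$ have range in $T_p$, so taking for $M$ the multiples of $\bar g\bar g^\top$ that lie in $\mathcal M$ yields
\[
g^\top(C-Q)g\le\frac d2\max_{\delta\in\mathcal E_p}\frac{(g^\top\delta)^2}{|\delta|^2}\qquad\text{for all }g,
\]
where an empty maximum is zero.
In case (a), the ratio is at most $B^2/2$.
In case (b), subtracting $c_a$ from every $g_{ia}$ leaves $g^\top\delta$ unchanged, so the ratio is at most $(k\tilde B)^2/(2k)\le K\tilde B^2/2$.
Both bounds now follow from~\eqref{eq:gap}.

For optimality, choose targets with $w\neq0$ throughout, so that every $g$ arises from some rewards.

For (a), split the units into $d$ groups and fix a set $S$ of actions.
Choose propensities such that, in each group, the expected number of actions in $S$ is half an odd integer.
The realised number is an integer, so its variance is at least $1/4$ under every design.
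Let column $j$ of $\Phi$ be the centred indicator of $S$ on group $j$, and zero elsewhere.
Take $g=\Phi\theta$ with $\theta\in\{\pm1\}^d$.
Then $B=1$ and $g^\top Qg=0$.
The average of $g^\top Cg$ over $\theta$ is the sum of the $d$ variances, so some $\theta$ has $g^\top Cg\ge d/4$.

For (b), take $N=K$, and let unit $i$ receive action $i$ or $i+1$ (mod $K$) with probability $1/2$ each.
Use $d=K-1$ of the centred action indicators, which span all of them.
Put $g_{i,i}=0$ and $g_{i,i+1}=1$.
The differences around the cycle sum to $K$ whatever $c$ is subtracted, so $\tilde B=1$.
Only two assignments use every action once, which forces $g^\top Cg=K^2/4$.
Meanwhile
\[
g^\top Qg=\min_c\frac14\sum_i(1-c_{i+1}+c_i)^2=\frac K4 .
\]
The difference is $Kd/4$.
\end{proof}

When $g$ lies in the span of $\Phi$, part (a) reduces to a classical rounding bound of Shapley--Folkman type~\cite{Starr1969}.
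The theorem shows that an arbitrarily misspecified model costs no more, relative to its own oracle.
The first example, with $d=1$, includes an ordinary A/B-test in which $N\bar p$ is half an odd integer.
Thus the exactness in~\cite{Jeunen2026} depends on integer arm sizes, and a general equivalence must have a remainder.

\paragraph{A Note on Sampling}
The proof of Lemma~\ref{lem:round} is an algorithm with at most $NK$ eigenvector computations.
In case (a), online gradient ascent~\cite{Zinkevich2003} makes the minimax step constructive too.
Start from $M_1=0$.
In round $t=1,\dots,L$, draw $\xi^{(t)}$ from the lemma with $(q,M,D)=(p,M_t,1)$, and set
\[
G_t=(\xi^{(t)}-p)(\xi^{(t)}-p)^\top-Q.
\]
Let $M_{t+1}$ be the Frobenius projection of $M_t+KG_t/(3\sqrt L)$ onto $\mathcal M$, which is a semidefinite program.
Deploy $\xi^{(t)}$ for a uniformly random $t$.
The propensities of this design are exactly $p$.

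Summing the constraints of $\mathcal M$ within each unit shows that $\|M\|_F\le\tr M\le NK$ on $\mathcal M$.
Also $\|G_t\|_F\le3N$.
The standard regret bound is the product of these two norms and $\sqrt L$, so $\sum_t\langle M-M_t,G_t\rangle\le3N^2K\sqrt L$ for all $M\in\mathcal M$.
Since $\E\langle M_t,G_t\rangle\le d/2$, we get
\[
\langle M,C-Q\rangle\le d/2+3N^2K/\sqrt L .
\]
Hence $L=\lceil36N^4K^2/\varepsilon^2\rceil$ rounds give (a) with $d+\varepsilon$ in place of $d$.

\subsection{An Exact Variance Identity}\label{sec:exact}
Theorem~\ref{thm:main} bounds the variance from above.
We now construct a design whose variance is known exactly.
Let $\Lambda=\sum_{i,a}p_{ia}\phi_{ia}\phi_{ia}^\top$, with pseudo-inverse $\Lambda^+$, and define
\begin{gather*}
\psi_{ia}=(\Lambda^+)^{1/2}\phi_{ia},\qquad\gamma_i=\sum_ap_{ia}g_{ia}\psi_{ia},\\
\ell=\min\Big\{1,\ \max_{i,a,b}|\psi_{ia}-\psi_{ib}|^2\Big\}.
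\end{gather*}
The number $\ell$ is a maximal leverage.
It is $O(d/N)$ when the standardised control variates $\sqrt N\psi_{ia}$ have bounded coordinates.

\begin{theorem}\label{thm:exact}
For any contexts, logging policy and control variates, there is a design such that, for all $i\ne j$,
\begin{equation}\label{eq:pair}
\frac{\mathsf P(a_i=a,\,a_j=b\mid\bx)}{p_{ia}\,p_{jb}}=1-(1-\ell)\,\psi_{ia}^\top\psi_{jb}.
\end{equation}
Under this design, for all reward distributions, target policies and $f$,
\begin{equation}\label{eq:exact}
\Var_{\rm on}(\hat V|\bx)=v^\star+\frac{\ell}{N^2}\Big|\sum_i\gamma_i\Big|^2+\frac{1-\ell}{N^2}\sum_i|\gamma_i|^2 .
\end{equation}
In particular,
\[
0\le\Var_{\rm on}(\hat V|\bx)-v^\star\le\tfrac54\,\ell\,\Var_{\rm off}(\hat V|\bx).
\]
The factor $1-\ell$ in~\eqref{eq:pair} cannot in general be replaced by $1-c\ell$ for any $c<1/4$.
\end{theorem}

Expressions like~\eqref{eq:pair} appear as approximations in survey sampling~\cite{Hajek1964,DevilleTille2005}.
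The difficulty is to show that a joint law realises them exactly, which is a moment problem.

\paragraph{Prescribing a mean and a covariance}
Let $m\in[-1,1]^n$ and let $R$ be an $n\times n$ PSD matrix.
Put $s_j=R_{jj}/(R_{jj}+m_j^2)$ if $R_{jj}>0$, and $s_j=0$ otherwise.
We call $(m,R)$ \emph{admissible} if $R\preceq\diag(s)$.

\begin{lemma}\label{lem:moment}
Every admissible pair is the mean and covariance of a random vector in $[-1,1]^n$.
\end{lemma}

Ball and Prodromou~\cite{BallProdromou2009} proved that the section of $[-1,1]^n$ by any linear subspace carries a probability measure whose second moment dominates the identity on that subspace.
At $m=0$, admissibility reads $R\preceq I$, and the lemma is essentially their theorem.
We need $m\ne0$, and give an independent proof.

\begin{proof}
\emph{Step 1: an extremal pair.}
The admissible pairs form a compact set.
Indeed, $R\preceq I$.
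Along a convergent sequence, the defining inequality passes to the limit on the indices where the limiting $R$ has positive diagonal, and its other rows vanish.

Suppose the lemma fails for some admissible pair.
Then $(m,mm^\top+R)$ lies outside the compact convex hull of $\{(\zeta,\zeta\zeta^\top):\zeta\in[-1,1]^n\}$.
By strict separation, there are a vector $b$, a symmetric $H$ and a small $\varepsilon>0$ such that
\[
F(m,R)=b^\top m+\langle H,mm^\top+R\rangle+\varepsilon|m|^2
\]
is larger at this pair than at every $(\zeta,0)$.
From now on, let $(m,R)$ maximise $F$ over the admissible pairs.
Then $R\neq0$.
We will find an admissible curve through $(m,R)$ along which $F$ has positive second derivative.

\emph{Step 2: the curve.}
Write $R=UU^\top$, where $U$ has full column rank and rows $u_j^\top$, and let $r_j=|u_j|^2$.
All sums below run over the $j$ with $r_j>0$.
For these $j$, the inequality $r_j\le s_j$ implies $|m_j|<1$.
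For $m'\in[-1,1]^n$ and $A\succ0$, the pair $(m',UA^{-1}U^\top)$ is admissible if and only if
\[
A\succeq\Psi(m',A):=\sum_j\Big(1+\frac{(m_j')^2}{u_j^\top A^{-1}u_j}\Big)u_ju_j^\top .
\]
Indeed, with $s'$ computed from the new pair, both conditions say that the matrix with rows $(s_j')^{-1/2}u_j^\top A^{-1/2}$ has operator norm at most one.

Put $\rho_j=m_j^2/r_j$, $c_j=1+\rho_j$ and $Z=I-\sum_jc_ju_ju_j^\top\succeq0$.
The derivative of $\Psi$ in $A$ at $(m,I)$ is
\[
\mathcal L(X)=\sum_j\frac{\rho_j}{r_j}(u_j^\top Xu_j)\,u_ju_j^\top .
\]
This map preserves the PSD order, and $\mathcal L(I)\preceq I-U^\top U\prec I$.
It is therefore a strict contraction on symmetric matrices in operator norm, and $\mathrm{Id}-\mathcal L$ is invertible.
Define the symmetric matrix $\tilde H$ by
\begin{equation}\label{eq:Ht}
\langle\tilde H,X-\mathcal L(X)\rangle=\langle U^\top HU,X\rangle
\end{equation}
for all symmetric $X$.
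Let $h$ be a unit eigenvector for the largest eigenvalue of $\tilde H$.
Set $v=Uh\neq0$ and $\sigma=h^\top Zh\ge0$.
By the implicit function theorem, the equation
\[
A(t)=Z+t^2\sigma hh^\top+\Psi(m+tv,A(t))
\]
has a smooth symmetric solution near $t=0$ with $A(0)=I$.
The pair $(m+tv,\,UA(t)^{-1}U^\top)$ is admissible for small $|t|$.

\emph{Step 3: expansion.}
Write $A(t)=I+tA_1+t^2A_2+O(t^3)$.
Let
\[
c_j(t)=c_j+tc_j'+t^2c_j''+O(t^3)
\]
be the coefficient of $u_ju_j^\top$ in $\Psi$ along the curve.
Then
\[
A_1=\sum_jc_j'u_ju_j^\top,\qquad A_2=\sigma hh^\top+\sum_jc_j''u_ju_j^\top .
\]
With $W=hh^\top+A_1^2-A_2$, the coefficient of $t^2$ in $F$ is
\begin{equation}\label{eq:F2}
\langle U^\top HU,W\rangle+\varepsilon|v|^2 .
\end{equation}
Let $\alpha_j=u_j^\top A_1u_j$, so that
\[
u_j^\top A(t)^{-1}u_j=r_j-t\alpha_j+t^2(u_j^\top Wu_j-v_j^2)+O(t^3).
\]
The product of this quantity and $c_j(t)-1$ is $(m_j+tv_j)^2$.
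Comparing coefficients gives
\begin{align}
c_j'r_j&=2m_jv_j+\rho_j\alpha_j,\label{eq:c1}\\
c_j''r_j&=c_jv_j^2+c_j'\alpha_j-\rho_j\,u_j^\top Wu_j.\label{eq:c2}
\end{align}
Substituting~\eqref{eq:c2} into $A_2$ yields $W-\mathcal L(W)=hh^\top-\Gamma$, where
\[
\Gamma=\sigma hh^\top+\sum_j\frac{c_jv_j^2+c_j'\alpha_j}{r_j}\,u_ju_j^\top-A_1^2 .
\]

\emph{Step 4: $\Gamma$ is PSD with trace one.}
We have $\tr A_1^2=\sum_jc_j'\alpha_j$ and $\sum_jc_jv_j^2=h^\top(I-Z)h=1-\sigma$.
Hence $\tr\Gamma=1$.

Next, \eqref{eq:c1} gives $c_j\alpha_j-c_j'r_j=\alpha_j-2m_jv_j$, and so
\begin{align*}
&c_j(c_jv_j^2+c_j'\alpha_j)-(c_j')^2r_j\\
&\quad=c_j^2v_j^2+(2m_jv_j+\rho_j\alpha_j)(\alpha_j-2m_jv_j)/r_j\\
&\quad=\big((1-\rho_j)v_j+m_j\alpha_j/r_j\big)^2\ \ge\ 0 .
\end{align*}
It follows that $\Gamma\succeq\sum_j\big((c_j')^2/c_j\big)u_ju_j^\top-A_1^2$.
For any vector $\omega$ and unit vector $\nu$, the Cauchy--Schwarz inequality gives
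\[
(\nu^\top A_1\omega)^2\le\Big(\sum_jc_j(u_j^\top\nu)^2\Big)\Big(\sum_j\frac{(c_j')^2}{c_j}(u_j^\top\omega)^2\Big).
\]
The first factor is at most one because $Z\succeq0$.
Maximising over $\nu$ shows that $\Gamma\succeq0$.

Consequently $\langle\tilde H,\Gamma\rangle$ is at most the largest eigenvalue $h^\top\tilde Hh$.
By~\eqref{eq:Ht}, the coefficient~\eqref{eq:F2} equals
\[
h^\top\tilde Hh-\langle\tilde H,\Gamma\rangle+\varepsilon|v|^2>0 .
\]
This contradicts the maximality of $(m,R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $\phi$ is centred, $\Sigma-Q=\Sigma\Phi\Lambda^+\Phi^\top\Sigma$ has entries $p_{ia}p_{jb}\psi_{ia}^\top\psi_{jb}$.
Thus
\begin{equation}\label{eq:explained}
g^\top\Sigma g=g^\top Qg+\Big|\sum_i\gamma_i\Big|^2 .
\end{equation}
If $\ell=1$, independent actions satisfy~\eqref{eq:pair}, \eqref{eq:exact} and the two-sided bound.
Assume $\ell<1$.

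We claim that $m=\mathbf 1-p$ and $R=(1-\ell)Q$ are admissible.
We have $R\preceq(1-\ell)\diag(p)$, so it suffices to show $s_{ia}\ge(1-\ell)p_{ia}$ whenever the diagonal entry
\[
r_{ia}=(1-\ell)\,p_{ia}\big(1-p_{ia}-p_{ia}|\psi_{ia}|^2\big)
\]
is positive.
As $s_{ia}=r_{ia}/(r_{ia}+(1-p_{ia})^2)$, this is equivalent to
\begin{equation}\label{eq:need}
r_{ia}\le p_{ia}(1-p_{ia})-p_{ia}|\psi_{ia}|^2 .
\end{equation}
Centring gives $\psi_{ia}=\sum_{b\ne a}p_{ib}(\psi_{ia}-\psi_{ib})$, so $|\psi_{ia}|^2\le(1-p_{ia})\ell$.
The right side of~\eqref{eq:need} is therefore at least $(1-\ell)p_{ia}(1-p_{ia})\ge r_{ia}$.
This proves the claim.

Take $\zeta$ from Lemma~\ref{lem:moment} and put $q=\mathbf 1-\zeta\ge0$.
It has mean $p$ and covariance $(1-\ell)Q$.
Each sum $\sum_aq_{ia}$ has mean one and variance zero, so $q$ is almost surely an array of propensities.
Given $q$, draw the actions independently from it.
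For $i\ne j$,
\[
\mathsf P(a_i=a,\,a_j=b\mid\bx)=p_{ia}p_{jb}+(1-\ell)Q_{ia,jb},
\]
which is~\eqref{eq:pair}.
Hence $g^\top Cg=g^\top\Sigma g-(1-\ell)\sum_{i\ne j}\gamma_i^\top\gamma_j$.
Together with~\eqref{eq:explained} and~\eqref{eq:gap}, this gives~\eqref{eq:exact}.

For a unit vector $\nu$, the number $\nu^\top\gamma_i$ is the covariance of $g_{ia_i}$ and $\nu^\top\psi_{ia_i}$.
The latter has range at most $\sqrt\ell$, and so variance at most $\ell/4$.
By Cauchy--Schwarz, $\sum_i|\gamma_i|^2\le\ell\,g^\top\Sigma g/4$.
The two-sided bound follows from~\eqref{eq:explained} and $g^\top\Sigma g\le N^2\Var_{\rm off}(\hat V|\bx)$.

Finally, take two actions, a constant propensity $\bar p$ and the centred indicator as control variate.
Let $N\bar p=3/2$ and $N\to\infty$, so that $\ell=1/(N\bar p(1-\bar p))\to2/3$.
If~\eqref{eq:pair} holds with a factor $\eta$ in place of $1-\ell$, the arm size has variance $(1-\eta(N-1)/N)/\ell$.
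This is at least $1/4$, which forces $\eta\le(1-\ell/4)N/(N-1)$.
For large $N$, that excludes $\eta=1-c\ell$ with $c<1/4$.
\end{proof}

\paragraph{Comparison with the Gram--Schmidt Walk}
Take two equally likely actions and whitened covariates with maximal regression leverage $h$, so that $\ell=\min\{1,4h\}$.
Write $E_0^2=g^\top Qg$ and $E_1^2=g^\top(\Sigma-Q)g$.
With robustness parameter $\varphi\in(0,1]$, the bound of Harshaw et al.~\cite{Harshaw2024} on $g^\top Cg$ is
\[
\frac{E_0^2}{\varphi}+\frac{E_1^2}{\varphi+(1-\varphi)/h}\ \ge\ \big(\sqrt{1-h}\,E_0+\sqrt h\,E_1\big)^2,
\]
where the inequality is Cauchy--Schwarz.
For small $h$ and comparable $E_0,E_1$, this guarantee has relative excess of order at least $\sqrt h$ under every tuning.
Ours is $O(h)$.
With $h\asymp d/N$ and $E_0^2\asymp E_1^2\asymp N$, these are the rates quoted in the introduction.

\paragraph{A Note on Bessel's Correction}
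Consider any design for which the ratio on the left of~\eqref{eq:pair} is always positive, and let $\kappa_{ij}$ be its value at the realised actions.
The Horvitz--Thompson argument~\cite{HorvitzThompson1952} gives $\E[z_iz_j/\kappa_{ij}|\bx]=\tau(x_i)\tau(x_j)$, which has mean $V_\Delta^2$ for $i\ne j$.
Therefore
\[
\widehat{\Var}(\hat V)=\hat V^2-\frac1{N(N-1)}\sum_{i\neq j}\frac{z_iz_j}{\kappa_{ij}}
\]
is exactly unbiased for the unconditional variance of $\hat V$.
Under Theorem~\ref{thm:exact}, the $\kappa_{ij}$ are explicit and lie in $[3/4,5/4]$, since $|\kappa_{ij}-1|\le\ell(1-\ell)$.
We do not claim that the estimate is always non-negative.

This formula contains both familiar corrections.
Independent logging has $\kappa_{ij}=1$, which gives the usual divisor $N-1$.
In a completely randomised A/B-test with arm sizes $N_a\ge2$, the ratio is $N/(N-1)$ across arms and $N(N_a-1)/((N-1)N_a)$ within arm $a$.
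Substitution gives $\sum_a\hat\sigma_a^2/N_a$, where each arm's sample variance $\hat\sigma_a^2$ has divisor $N_a-1$.
For equal arm sizes, this is the $N-2$ rule of~\cite{Jeunen2026}.

\section{Conclusions \& Outlook}
The equivalence between DiM and optimally baselined IPS is one case of a general fact.
For any logging policy on finitely many actions, dependence between assignments can stand in for oracle knowledge of $d$ control-variate coefficients.
The worst-case price is exactly $dB^2/(4N^2)$, and a sharp analogue holds with fixed arm sizes.
The designs use no reward data, so one randomisation serves all metrics of an experiment.

Two limitations remain.
Our designs need the contexts of a batch before assignment, and we do not treat units that must be served on arrival.
On the computational side, our sampler for Theorem~\ref{thm:main}a takes a large polynomial number of rounds, and for the other two designs we have proved existence only.
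Fast samplers, and limit theorems to accompany the variance estimator, are natural next steps.

\end{document}
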